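# The Memory Cost of Tracking Probabilistic Deterministic Automata in Changing Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic deterministic finite automata (PDFA) with $\mu$-distinguishable states can be learned from a data stream by state merging. We ask how much memory it takes to keep an accurate model while the target changes at rate $\Delta$ per string, in total variation. Our bounds hold up to factors polynomial in the number of states, the alphabet size, the inverse accuracy and $\log(L/\mu)$, where $L$ bounds expected string lengths.

If $\Delta$ bounds the average rate of change, the answer has a threshold at $\Delta=\mu^3$. Below it, an efficient algorithm tracks the target with memory polylogarithmic in $L/\mu$. Above it, $\min\{L,\Delta^{2/3}/\mu^4\}$ bits are necessary, and they are sufficient if computation is unrestricted. If $\Delta$ bounds every single step, the threshold moves to $\mu^{5/2}$. Above this second threshold our bounds match when $L\le\Delta^{4/5}/\mu^4$. For a fraction $\eta$ of outliers and polynomially many strings, the threshold is $\eta=\mu$ and the memory above it is $\min\{L,\eta^2/\mu^4\}$. The lower bounds need no computational assumption. They hold for automata of size polylogarithmic in $1/\mu$, provided $L\ge\mu^{-\Omega(1)}$.

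## 1 Introduction

Algorithms that learn from data streams face two demands. They must summarize what they have seen in little memory, and they must follow a source that changes. These demands are usually met by separate components: a sketch saves memory, and a window or change detector discards old data. This paper shows that for probabilistic automata the two demands conflict, and measures the conflict.

Our starting point is the work of Balle, Castro and Gavaldà (2014), who brought PAC learning of PDFA to the stream setting. The critical parameter is the distinguishability $\mu$, which can be exponentially small in the number of states. Their sketches reduce the dependence of memory on it from $1/\mu^2$ to $1/\mu$. Their system relearns the automaton after detecting a change, and its learning guarantee assumes that the target stays fixed meanwhile. This leaves open how fast a target can move before a small learner loses it, and how much memory a faster target requires.

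We find that memory does not grow smoothly with the rate of change. Up to a critical rate, little more than a polynomial in the size of the automaton is needed. Slightly above that rate, the requirement jumps to $\min\{L,\mu^{-2}\}$, which can be exponential in a power of the number of states. The critical rate depends on whether abrupt changes are allowed.

There are three ingredients. The first is a state-merging algorithm that works even when the statistics separating two states change too quickly to be estimated. The second is a sketch of a long string that lets one compare many automata at once, and whose size depends only logarithmically on the length. The third is a family of automata in which slow change hides the evidence that state merging uses, while the remaining evidence can be used only with large memory.

Section 2 gives definitions, earlier work and our theorems. Section 3 contains two simple tools. Sections 4 and 5 present the algorithms, and Section 6 proves the lower bounds. Section 7 lists open questions. Three technical lemmas are proved in the appendix.

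## 2 Results and Related Work

### 2.1 Notation

Strings over a finite alphabet $\Sigma$ end with a marker $\xi\notin\Sigma$. For a distribution $D$ and a word $u$, let $D[u]$ be the probability that a string begins with $u$. We write $\mathrm{TV}=\mathrm L_1/2$. The *prefix distance* between $D$ and $D'$ is $\max_{u\in\Sigma^\star}|D[u]-D'[u]|$, and a maximizing word is a *witness*.

The letter $P$ stands for a suitable polynomial in $n$, $|\Sigma|$, $1/\varepsilon$ and $\log(L/\mu)$. The symbol $\mathrm{plog}$ stands for a suitable polynomial in $\log(1/\mu)$. Both may differ between occurrences. We assume $\mu,\varepsilon\le1/2$ and $L\ge2$.

### 2.2 PDFA and Distinguishability

A PDFA has an initial state, a deterministic transition function, and an emission distribution on $\Sigma\cup\{\xi\}$ at each state. It emits symbols and follows their transitions until it emits $\xi$. Let $D_q$ be the distribution generated from state $q$. We identify an automaton with the distribution of its initial state.

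Let $\mathcal C$ be the class of PDFA with at most $n$ states such that:

- any two states are at prefix distance at least $\mu$;
- the expected length generated from each state is at most $L$.

By Markov's inequality applied repeatedly, a string is longer than $k\lceil2L\rceil$ with probability at most $2^{-k}$.

### 2.3 Changing Streams and Trackers

A stream consists of independent strings $x_t\sim D_t$, with every $D_t\in\mathcal C$. Both the structure and the probabilities may change. The stream has *variation rate* $\Delta$ if
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{TV}(D_t,D_{t+1})\le\Delta .$$
It has *drift rate* $\Delta$ if every term of this sum is at most $\Delta$. The first condition allows abrupt changes and the second does not.

A *tracker* knows the parameters, reads the stream once, and holds a hypothesis $H_t$ determined by its memory after $x_t$. It has accuracy $\varepsilon$ if, on every allowed stream,
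$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mathrm L_1(D_t,H_t)\le\varepsilon .$$

Memory is counted in bits. Unless a time bound is stated, the update rule may be any randomized function. Our algorithms read one symbol at a time. Our lower bounds hold even if the tracker knows $t$, sees each string whole, and is charged only for what it keeps between strings.

### 2.4 Related Work

Kearns et al (1994) encoded noisy parity in PDFA, which explains why efficient learners need a parameter such as $\mu$. PAC analyses of state merging are due to Ron et al (1998), Clark and Thollard (2004), and Palmer and Goldberg (2007). The stream learner of Balle et al (2014) keeps on the order of $1/\mu$ counters per state, with a further length factor for the prefix distance. Baumgartner and Verwer (2026) give a PAC analysis of a learner based on Count-Min sketches. We know of no earlier memory lower bound for changing PDFA.

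Our two models of change are standard. See Bartlett (1992) for bounded drift and Besbes et al (2015) for variation budgets. Mazzetto and Upfal (2023) study density estimation under drift without memory constraints.

Raz (2016) proved that learning parity from subexponentially many examples takes quadratic memory. Garg et al (2021) treated noisy labels, and two recent preprints (arXiv:2612.49123 and arXiv:2612.50783) obtain the optimal dependence on the noise. We do not use these theorems, because the observations in our automata are dependent and most of them are decoys. We use the decomposition of branching programs by Forbes and Kelley (2018), together with a hypercontractive inequality. Lee (2019) combined that decomposition with level inequalities for product tests.

Our algorithms use the random signs of Alon et al (1999) and Scheffé tests (Devroye and Lugosi, 2001). The symmetric elimination argument in Section 5 is in the spirit of Angluin and Dohrn (2017).

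### 2.5 Contributions

The lower bounds share the following hypothesis.

**(H)** A constant $a\in(0,1]$ is fixed, $\mu$ is sufficiently small, $n,|\Sigma|\ge\mathrm{plog}$, $L\ge\mu^{-a}$, and $\varepsilon\le1/20$. The polynomials $\mathrm{plog}$ may depend on the fixed constants.

**Theorem 2.1.** *Consider streams with variation rate $\Delta$.*

1. *If $\Delta\le\mu^3/P$, there is a tracker using $P$ bits and time $P$ per symbol.*
2. *If $\mu^3/P\le\Delta\le1/P$, there is a tracker using $P\min\{L,\Delta^{2/3}/\mu^4\}$ bits, with no time bound.*
3. *Under (H), if $\mu^3\,\mathrm{plog}\le\Delta\le1/\mathrm{plog}$, every tracker needs $\min\{L,\Delta^{2/3}/\mu^4\}/\mathrm{plog}$ bits.*

**Theorem 2.2.** *Consider streams with drift rate $\Delta$.*

1. *If $\Delta\le\mu^{5/2}/P$, there is a tracker using $P$ bits and time $P$ per symbol.*
2. *Under (H), if $\mu^{5/2}\,\mathrm{plog}\le\Delta\le1/\mathrm{plog}$, every tracker needs $\min\{L,\Delta^{4/5}/\mu^4\}/\mathrm{plog}$ bits.*

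Theorem 2.1(2) also applies to drift. It matches Theorem 2.2(2) whenever $L\le\Delta^{4/5}/\mu^4$, and in particular whenever $L\le\mu^{-2}$.

The exponent 3 has a simple explanation. An ordinary similarity test needs $\mu^{-2}$ strings, during which the target should move by less than $\mu$. Theorem 2.2 shows that under gradual drift this requirement can be avoided.

**Theorem 2.3.** *Suppose the strings are i.i.d. from a distribution within total variation $\eta\le\varepsilon/2000$ of some $D\in\mathcal C$. The goal is to learn $D$ to $\mathrm L_1$ error $\varepsilon$ with probability $1-\varepsilon$.*

1. *If $\eta\le\mu/P$, then $P$ bits, time $P$ per symbol and $P/\mu^2$ strings suffice.*
2. *If $\eta\ge\mu/P$, then $P\min\{L,\eta^2/\mu^4\}$ bits and $P/\eta^2$ strings suffice, with no time bound.*
3. *Under (H), if $\eta\ge\mu\,\mathrm{plog}$, a learner reading $\mu^{-a'}$ strings, for any fixed $a'$, needs $\min\{L,\eta^2/\mu^4\}/\mathrm{plog}$ bits.*

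## 3 Two Tools for Continuous Learning

### 3.1 Periodic Restarts

Our trackers run a learner on consecutive periods of $W$ strings, and report the hypothesis from the last completed period.

**Lemma 3.1.** *Let $\theta\le\varepsilon$. Suppose that whenever the summed variation over a period is at most $\theta$, the learner has error at most $\varepsilon$ for the period's last distribution, with probability $1-\varepsilon$. Then the tracker has accuracy $9\varepsilon$ at variation rate $\Delta\le\varepsilon\theta/W$.*

*Proof.* Call a period bad if the variation over it and its predecessor exceeds $\theta$. The limiting fraction of bad periods is at most $2W\Delta/\theta\le2\varepsilon$, and the error is never above 2. In the other periods the expected error is at most $\varepsilon+2\varepsilon+2\theta$. ∎

We absorb the factor 9 by rescaling $\varepsilon$.

### 3.2 Parsing Strings into Phrases

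Witnesses can be very long, but they have short descriptions. Call a word *simple* if it is a prefix of $uvvv\cdots$ for some $u,v$ with $|v|\ge1$ and $|uv|\le n$. Every factor of a simple word is simple.

Parse a word from left to right, ending a *phrase* as soon as it stops being simple. The last phrase may be incomplete. A phrase of length at most $\ell$ is described by $O(n\log(|\Sigma|+1)+\log\ell)$ bits.

A simple word of length $3n$ has only one infinite continuation of the above form. Indeed, two sequences with periods at most $n$ that agree in $2n$ consecutive places are equal (Fine and Wilf, 1965). Hence the parse can be computed online from the first $3n$ symbols of the current phrase and a counter.

Put $B=\lceil\log_2(4/\mu)\rceil+3$.

**Lemma 3.2.** *Suppose $D_q[u]\ge\mu/4$ for a state $q$ of an automaton in $\mathcal C$. Then any occurrence of $u$ in any word, together with the next symbol, meets at most $B$ phrases.*

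*Proof.* Fix a most likely symbol at each state. Every other symbol has probability at most $1/2$, so the run on $u$ uses at most $\log_2(4/\mu)$ of them. The stretches between these symbols follow a fixed map on at most $n$ states, so they are simple. Each complete phrase inside $u$ must therefore contain one of the exceptional symbols. The two ends and the next symbol account for at most three more phrases. ∎

## 4 State Merging under Drift

**Proposition 4.1.** *There are polynomials $P_1,P_2$ with the following property. For each integer $1\le b\le\lceil\mu^{-2}\rceil$, some learner reads $W\le P_1/(b\mu^4)$ strings, using $P_1$ bits and time $P_1$ per symbol. Suppose the strings are independent, the law of $x_t$ is within total variation $\mu/P_2$ of some $D_t\in\mathcal C$, and*
$$\mathrm{TV}(D_s,D_t)\le\mu/P_2\ \text{ for }|s-t|\le4b,\qquad \mathrm{TV}(D_s,D_t)\le1/P_2\ \text{ for all }s,t\le W.$$
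*Then with probability $1-\varepsilon$ the learner outputs a PDFA within $\mathrm L_1$ distance $\varepsilon$ of $D_W$.*

We first replace the table of frequent prefixes by a single random statistic.

**Lemma 4.2.** *There are $K\le P$ and a random function $f$ from strings to $[-K,K]$ such that, for distinct states $q,q'$ of any automaton in $\mathcal C$,*
$$\Pr_f\big[\,|\mathbb E_{D_q}f-\mathbb E_{D_{q'}}f|\ge\mu/K\,\big]\ge1/12 .$$
*The function can be stored and evaluated online with $P$ bits and time $P$ per symbol.*

*Proof.* Let $\ell$ be the least power of two above $L/\mu$. Let $w$ range over words of length at most $\ell$ made of at most $B$ complete phrases, and let $v$ range over simple words with $|v|\le3n$. Consider the following events:

- the string begins with $wv$;
- for $|v|=3n$ and a dyadic interval $I\subseteq[0,2\ell)$, the string begins with $wv$, and the length of the longest simple word following $w$, capped at $\ell$, lies in $I$.

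Each string belongs to at most $P$ events. Their names have $P$ bits and can be listed online. Give the events four-wise independent signs, and let $f(x)$ be the sum of the signs of the events containing $x$.

A witness for $q,q'$ has probability at least $\mu$ from one of them, so its length is at most $\ell$. By Lemma 3.2 it is a word $w$ as above followed by a simple word. By uniqueness of continuations, beginning with the witness is a disjoint union of $O(\log\ell)$ of our events. The probabilities of one of them differ by $\Omega(\mu/\log\ell)$.

Thus $V=\mathbb E_{D_q}f-\mathbb E_{D_{q'}}f$ has $\mathbb EV^2=\Omega(\mu^2/\log^2\ell)$ and $\mathbb EV^4\le3(\mathbb EV^2)^2$. The Paley–Zygmund inequality gives $V^2\ge\mathbb EV^2/2$ with probability at least $1/12$. ∎

The learner grows a partial transition graph $G$ from a root. A string *exits at* $e=(v,\sigma)$ if its run reaches $v$ and reads a symbol $\sigma\in\Sigma$ for which there is no edge. Put $p=\varepsilon/(100n|\Sigma|)$ and $\nu=p^2\mu/K$.

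**Algorithm 1: `DriftMerge`**

1. Estimate all exit probabilities from $P$ new strings. If no estimate exceeds $3p$, go to step 3.
2. Choose an exit $e$ with estimate above $3p$, and run `Test`$(e,v)$ for each node $v$. Direct $e$ to a node declared equal, or to a new node if there is none. Give up if $G$ has more than $n$ nodes, and otherwise return to step 1.
3. Direct the remaining exits to a state that stops. Set the emission probabilities to their relative frequencies on $P$ new strings, each cut after its exit.

For a pair of strings $x,x'$, define $\psi(x,x')$ as follows. If $x$ exits at $e$ with remaining suffix $y$, and $x'$ visits $v$ with suffix $y'$ after its first visit, then $\psi=f(y)-f(y')$. Otherwise $\psi=0$.

`Test`$(e,v)$ reads $R=P/(b\mu^2)^2$ blocks of $2b$ pairs, drawing a new $f$ for each block. For block $i$, let $Z_i$ be the mean of $\psi$ on the first $b$ pairs times its mean on the last $b$ pairs. The test answers `distinct` if $\sum_iZ_i>R\nu^2/100$, and `equal` otherwise.

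One block may be much too short to reveal a difference, and the difference may change sign between blocks. The products still accumulate its square.

### 4.1 Analysis

*Proof of Proposition 4.1.* There are at most $n|\Sigma|+1$ rounds, which gives the resource bounds. For $P_2$ large, with probability $1-\varepsilon/4$ every estimate in step 1 is within $p$ of the corresponding probability under every $D_t$. Assume this. Then each chosen exit, and each node, is reached with probability at least $p$ under every $D_t$.

We maintain the following invariant: for every $t$, the graph $G$ embeds injectively into the automaton $D_t$, preserving the root and the edges.

*Equality of states persists.* Fix a chosen exit $e$ and a node $v$. Let $r_t$ be the prefix distance between the corresponding states of $D_t$. Their distributions are conditional laws of suffixes, given events of probability at least $p$. Hence
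$$|r_{t+1}-r_t|\le4\,\mathrm{TV}(D_t,D_{t+1})/p<\mu .$$
Each $r_t$ is either zero or at least $\mu$. So $r_t$ is zero for all $t$ or for none, and correct tests preserve the invariant.

*Tests are correct.* Let $m_i$ be the expectation of $\psi$, given the function of block $i$, when both strings come from the first target $D_t$ of that block. Put $S=\sum_im_i^2$. If the states are equal, then $S=0$. Otherwise the events $|m_i|\ge\nu$ are independent and have probability at least $1/12$, so $S\ge R\nu^2/20$ except with probability $e^{-\Omega(R)}$.

Condition on the functions. The two means in block $i$ are independent and have variance at most $4K^2/b$. Their expectations are within $\zeta=16K\mu/P_2\le\nu/100$ of $m_i$. Therefore $\mathbb E\sum Z_i\le R\zeta^2$ in the equal case, and $\mathbb E\sum Z_i\ge S/2-3R\zeta^2$ in the other.

Put $S'=\max\{S,R\nu^2\}$. In both cases the expectation lies on the correct side of the threshold, at distance $\Omega(S')$. The variance is $O(S'K^2/b+RK^4/b^2)$. By Chebyshev's inequality the test errs with probability
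$$O\Big(\frac{K^2}{Rb\nu^2}+\frac{K^4}{Rb^2\nu^4}\Big).$$
Our choice of $R$ makes the total error probability of the at most $n^2|\Sigma|$ tests smaller than $\varepsilon/4$.

*Estimation.* At step 3 the exits have total probability at most $4pn|\Sigma|=\varepsilon/25$. Cutting strings at exits thus changes $D_W$ by at most $2\varepsilon/25$ in $\mathrm L_1$. For $P_2$ large, the strings of step 3 can be coupled with i.i.d. strings from $D_W$, except with probability $\varepsilon/4$. Lemma A.1 completes the proof. ∎

Taking $b=\lceil\mu^{-2}\rceil$ proves Theorem 2.3(1). Together with Lemma 3.1 for $\theta=\mu/P_2$, it proves Theorem 2.1(1).

For Theorem 2.2(1), take $b=\lceil\mu^{-3/2}\rceil$, so that $W\le P_1\mu^{-5/2}$. Drift rate $\mu^{5/2}/P$ gives $4b\Delta\le\mu/P_2$ and $2W\Delta\le1/P_2$. The proposition then applies to every period, and each hypothesis remains accurate throughout the next one.

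## 5 Sketching Long Strings

Beyond the threshold, one visit to a state per string carries too little evidence. We therefore combine evidence from many places in the same string.

**Proposition 5.1.** *Let $\mu\le\theta\le\varepsilon/2000$. Suppose the strings are independent, with laws within total variation $\theta$ of one $D\in\mathcal C$. Then $D$ can be learned to $\mathrm L_1$ error $\varepsilon$, with probability $1-\varepsilon$, from $P/\theta^2$ strings using $P\min\{L,\theta^2/\mu^4\}$ bits.*

If two automata in $\mathcal C$ have the same graph and their emission laws are within $\theta/(L+1)$ at every state, a coupling shows that they are within $\theta$ of each other. So $\mathcal C$ has a $\theta$-net $\mathcal H\subseteq\mathcal C$ with $\log|\mathcal H|\le P$. Let $A\in\mathcal H$ be within $\theta$ of $D$.

Replace strings longer than $\lceil2L\rceil\lceil\log_2(1/\theta)\rceil$ by the empty string. Every input then has a law within $3\theta$ of $A$. The bound $PL$ follows by storing $O(\varepsilon^{-2}\log(|\mathcal H|/\varepsilon))$ strings and applying the minimum distance estimate (Devroye and Lugosi, 2001). The rest of this section proves the other bound.

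### 5.1 The Sketch

Fix a *reference* $g\in\mathcal H$ and an integer $C$. A state of $g$ and a state of $h\in\mathcal H$ are *matched* if their prefix distance is below $\mu/2$. By distinguishability, matching is a partial bijection. A position of a string is *unmatched for $h$* if the states in which $g$ and $h$ read it are not matched.

Let $x^h$ be the longest prefix of $x$ in which at most $C$ phrases contain unmatched positions. Let $x^{h,h'}$ be the shorter of $x^h$ and $x^{h'}$. Both are given by stopping rules, since the states at a position, and whether it starts a phrase, depend only on earlier symbols.

The sketch of $x$ depends only on $g$.

- *Mark* the first phrase. For each transition of $g$, also mark the first $2C+1$ phrases in which $g$ uses it.
- Store every marked phrase and the $C+1$ phrases after it.
- For each maximal stretch of unstored phrases, store how often $g$ used each state–symbol pair, and which pair it used last.

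This can be done online with $PC^2$ bits.

**Lemma 5.2.** *For all $h,h'\in\mathcal H$, the sketch determines $h[x^{h,h'}]$ and $h'[x^{h,h'}]$.*

*Proof.* Let $i$ be a position unmatched for $h$, inside $x^h$ or immediately after it. We show that its phrase is stored. Let $i_0$ begin the maximal run of unmatched positions containing $i$. Positions $i_0,\ldots,i$ meet at most $C+1$ phrases, so we are done if $i_0=1$.

Otherwise, let $e$ be the transition that $g$ uses at the matched position $i_0-1$. At a matched position the state of $g$ determines that of $h$. So every earlier use of $e$ occurs at an unmatched position or immediately before one. These uses lie in at most $2C$ phrases. Hence the phrase of $i_0-1$ is marked, and the phrase of $i$ is stored.

Now simulate $h$ and $h'$ from left to right. On stored phrases this is direct. On an unstored stretch reached before stopping, all positions are matched for both automata. Stopping cannot occur there, the counts give both likelihoods, and the last pair gives both next states. ∎

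Define the Scheffé event
$$E_g(h,h')=\{x:\ h[x^{h,h'}]>h'[x^{h,h'}]\}.$$
Let $\delta_g(h,h')$ be the difference between its probabilities under $h$ and $h'$. This equals the total variation distance between the two laws of $x^{h,h'}$. We say that $g$ *refutes* $h$ if $\delta_g(h,A)\ge20\theta$. Call $h$ *bad* if $\mathrm{TV}(h,A)>\varepsilon/3$.

### 5.2 Choosing the Reference

A poor reference may store the wrong parts of a string. However, of any two bad automata, one is a good enough reference to expose the other.

**Lemma 5.3.** *For some $C\le P\theta^2/\mu^2$, if $g$ and $h$ are bad, possibly equal, then $g$ refutes $h$ or $h$ refutes $g$.*

*Proof.* Run $h$ and $A$ along a string. Whenever their states are at prefix distance at least $\mu/4$ and no trial is in progress, start an *$h$-trial* with a fixed witness $u$ for the two states. The trial succeeds when $u$ has been read, and fails at the first deviation from $u$. By Lemma 3.2 it meets at most $B$ phrases. For an integer $k$ chosen below, let $t_h$ be the end of the $k$th $h$-trial, or $\infty$ if there is none. Define $g$-trials and $t_g$ likewise, and set $C=(2k+1)B$.

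Let $y$ be the prefix obtained by stopping at $\min\{t_g,t_h\}$ and then finishing any $h$-trial in progress. At positions outside all trials, both $h$ and $A$ are matched to $g$. So $y$ is a prefix of $x^{h,A}$, and $\delta_g(h,A)$ is at least the total variation distance $\delta$ between the laws of $y$ under $h$ and $A$.

Put $\alpha=\varepsilon/12$. Suppose first that $\Pr_A[\min\{t_g,t_h\}<\infty]\le2\alpha$. Summing $(A(x)-h(x))^+$ over the strings that are never stopped gives $\delta\ge\varepsilon/3-2\alpha\ge20\theta$.

Otherwise, after exchanging $g$ and $h$ if necessary, $\Pr_A[t_h\le t_g,\ t_h<\infty]\ge\alpha$. Let the $i$th $h$-trial in $y$ have success indicator $I_i$, with success probabilities $a_i$ under $A$ and $b_i$ under $h$. Define
$$Z=\sum_i\frac{\mu}{4(a_i-b_i)}\,(I_i-b_i).$$
There are at most $k$ terms, each of absolute value at most 1. Their conditional means are $0$ under $h$ and $\mu/4$ under $A$. Hence $\mathbb E_hZ=0$ and $\mathbb E_AZ\ge\alpha k\mu/4$.

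Put $\nu=\alpha\mu/32$ and $Y=k\mu/4+\sqrt{2k\ln(1/\nu)}$. By Azuma's inequality, $|Z|>Y$ has probability at most $2\nu$ under either law. Clipping $Z$ to $[-Y,Y]$ therefore changes each expectation by at most $2\nu k$. This gives $2Y\delta\ge\alpha k\mu/8$, so
$$\delta\ge\min\Big\{\frac\alpha8,\ \frac{\alpha\mu\sqrt k}{32\sqrt{2\ln(1/\nu)}}\Big\}.$$
The first term is at least $20\theta$. So is the second, for some $k\le P\theta^2/\mu^2$. ∎

**Algorithm 2: `SketchAndRefute`**

1. Start with $V=\mathcal H$, and repeat steps 2 and 3 for $R=P$ rounds. Give up if $V$ becomes empty.
2. Draw $g$ uniformly from $V$. Store $g$ and the sketches of $P/\theta^2$ new strings.
3. Remove each $h$ for which, for some $h'\in\mathcal H$, the frequency of $E_g(h,h')$ differs from its probability under $h$ by more than $10\theta$.
4. Output the reference of a uniformly random round.

*Proof of Proposition 5.1.* By Lemma 5.2, the stored references and sketches determine $V$. The memory is therefore $P\theta^{-2}C^2\le P\theta^2/\mu^4$.

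Call a round *accurate* if all the frequencies are within $4\theta$ of their probabilities under $A$. By Hoeffding's inequality, all rounds are accurate with probability $1-\varepsilon/2$. An accurate round keeps $A$ and removes everything that its reference refutes.

In round $i$, let $\beta_i$ be the fraction of $V$ that is bad and $\omega_i$ the fraction refuted by the reference. Set both to zero if an earlier round was inaccurate. By Lemma 5.3, the conditional expectation of $\omega_i$ given the past is at least $\beta_i^2/2$. An accurate round lowers $\ln|V|$ by at least $\omega_i$, so $\sum_i\omega_i\le1+\ln|\mathcal H|$.

By Cauchy–Schwarz, the algorithm fails to output a good reference with probability at most
$$\varepsilon/2+\sqrt{2(1+\ln|\mathcal H|)/R}\le\varepsilon .$$
A reference that is not bad has $\mathrm L_1$ error at most $2\varepsilon/3+2\theta\le\varepsilon$. ∎

Theorem 2.1(2) follows from Lemma 3.1 with $\theta=(P\Delta)^{1/3}$. Theorem 2.3(2) follows with $\theta=\eta$, after replacing $\mu$ by $\min\{\mu,\eta\}$.

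## 6 Lower Bounds on Memory

Our hard strings consist of many sessions, each with a short header and a long body. The header secretly decides whether the body carries information, and it rarely does. Distinguishability forces the header to reveal this decision faintly, and a changing target can hide that evidence. The learner is then left with many long bodies and cannot tell which to keep.

### 6.1 The Automata

Fix $a$ as in (H) and a constant $a'\ge4$. Asymptotic notation refers to $\mu\to0$. The two free parameters are a power of two $1\le c\le\mu^{-2}$ and a bias $\gamma\in[\beta,\mu^{a/3}]$, where $\beta=2\mu|\Sigma|$ and $\Sigma$ is the alphabet constructed below. The other quantities are listed in Table 1.

| Quantity | Role |
|---|---|
| $\lambda=\lceil\log_2(1/\mu)\rceil$, $\ m=\mu^{-a'-5}$ | scale; bound on the number of blocks |
| $j=\lceil4(a'+6)/a\rceil$ | order of local independence |
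| $r=2j\lceil2\log_2(jm)\rceil$ | half the length of a block |
| $w=O(\log\lambda)$, $\ N=4rw$ | register size; leak bits per block |
| $K=N^2\lambda^3$, $\ d=13K\lambda^2$, $\ \Lambda=\lambda^3d$ | polylogarithmic sizes |
| $\Gamma=8N\gamma$, $\ \ell=\lfloor1/(j\lambda^2\Gamma^2)\rfloor$ | enlarged bias; mean blocks per body |

*Table 1: Parameters of the construction.*

The automaton has a *secret*, consisting of $X=(X_1,\ldots,X_\Lambda)\in(\mathbb F_2^w)^\Lambda$ and $s\in\mathbb F_2^\Lambda$. It also has a *pad key* $\kappa\in\mathbb F_2^{w'\times\lambda^2}$, where $w'=O(\log\lambda)$, and an angle $\varphi$.

Each step of a session emits one symbol with three fields: a tag naming the step, a random input, and $O(\log\lambda)$ *leak bits* in $\{\pm1\}$. Given the current state, the input and the leak bits are independent. Tags and inputs are called *public*. Their law does not depend on $X,s,\kappa,\varphi$.

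The initial state stops with probability $1/(cK)$. Otherwise it emits a separator and starts a session, after which the automaton returns to it.

**Header.** The header has three parts, with one input per step.

1. It reads $\lambda^2$ uniform bits and accumulates their image $y$ under $\kappa$.
2. It reads $\log_2c$ uniform *selector words* of $\Lambda$ bits. The session is *live* if all are orthogonal to $s$.
3. It reads $r$ uniform indices $i\in[\Lambda]$, adding each $X_i$ to a register $z$ that starts at zero.

The hidden state is $(y,o)$, where $o$ consists of $z$, a running parity and a liveness flag. During part 1, $o$ is constant.

Each header step has $2w'$ linear forms $\langle u,y\rangle$ whose vectors $u$ span $\mathbb F_2^{w'}$. In parts 2 and 3 it also has one form $\langle u,y\rangle+o_i$ for each bit $o_i$. A form with value $F$ produces two leak bits, with means $\beta(-1)^F\cos\varphi$ and $\beta(-1)^F\sin\varphi$. We require that the vectors of any $j$ header forms be linearly independent.

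**Body.** A live session now remembers only $z$, and any other session remembers only that it is not live. The body consists of blocks of $2r$ steps. Each position in a block has $2w$ vectors $u$ spanning $\mathbb F_2^w$. Each vector produces a leak bit, with mean $\gamma(-1)^{\langle u,z\rangle}$ in a live session and mean zero otherwise. The step also reads a uniform index $i$ and then adds $X_i$ to $z$. We require that any $2j$ of the $N$ vectors in a block be linearly independent. The last input of each block includes a coin that ends the session with probability $1/\ell$.

Random vectors meet all these requirements with positive probability when $w$ and $w'$ are large enough multiples of $\log\lambda$. For the body, the failure probability is at most $(2r+(N+1)^{2j})2^{-w}$, and the header is similar.

The numbers of states and symbols are $\mathrm{plog}$. The expected length from any state is at most $\mathrm{plog}\cdot c/\gamma^2$. States with different tags emit disjoint sets of symbols. Two states with the same tag differ by at least $\beta/2$ in the probability of some leak bit, and hence by at least $\beta/(2|\Sigma|)=\mu$ on some symbol. So the automaton is $\mu$-distinguishable. We take $\Sigma$ large enough for two disjoint copies and two start symbols.

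Let $E_{X,s}$ be the *erased* distribution, in which all header leak bits are uniform.

### 6.2 Erased Streams Need Large Memory

**Proposition 6.1.** *Let $X,s$ be uniform. A learner with at most $c/\gamma^2$ bits that reads at most $\mu^{-a'}$ strings from $E_{X,s}$ outputs a function within $\mathrm L_1$ distance $1/2$ of $E_{X,s}$ with probability $o(1)$. This remains true if it has free access to all public data, and to side information that is independent of the secret and the body leaks given the public data.*

*Proof.* **Few secrets fit one output.** Fix $s$ and $X$, and draw $X'$ uniformly. Let $u$ be a vector used at the first step of a block. Except with probability $2e^{-\Lambda/8}$, between a quarter and three quarters of the bits $\langle u,X_i+X_i'\rangle$ are ones.

In that case, in each live block the corresponding leak has opposite means under $X$ and $X'$ with conditional probability at least $1/4$, over the choice of the preceding index. The number of live blocks in a string, multiplied by $\gamma^2$, tends to infinity in probability, because $K\to\infty$ and $K\ell\gamma^2=\Omega(\lambda)$. A majority test on the disagreeing bits gives $\mathrm L_1(E_{X,s},E_{X',s})=2-o(1)$. So any fixed output succeeds for at most a fraction $q=2e^{-\Lambda/8}$ of the secrets.

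**Thinning.** With probability $1-o(1)$, every string has at most $cK\lambda^2$ sessions and every session has at most $\ell\lambda^2$ blocks. There are then at most $m$ blocks in all.

Given the public data and the secret, the leak bits $b_1,\ldots,b_N$ of a block have density $\prod_t(1+\gamma\sigma_tb_t)$ relative to uniform, with $\sigma_t\in\{0,\pm1\}$. Delete the terms of degree above $j$. This changes the density by at most $2(N\gamma)^{j+1}=o(1/m)$ in $\mathrm L_1$.

The result is a mixture. Choose a set $R\subseteq[N]$ of *active* bits according to
$$\Pr[R=S]=N^{-|S|}\sum_{i=0}^{j-|S|}\binom{N-|S|}{i}(-1/N)^i\qquad(|S|\le j).$$
These alternating sums are nonnegative because their terms do not increase in size. Inclusion–exclusion gives $\Pr[R\supseteq S]=N^{-|S|}$ for $|S|\le j$. Give active bits the means $N\gamma\sigma_t$ and make the others uniform. Expanding shows that this is exactly the truncated density.

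We make this replacement in every block, at total cost $o(1)$. The active sets are independent of the secret and the inputs.

Let $\chi_t(X)$ be the sign of active bit $t$ when its session is live. It is a character of $X$. By Lemma A.3, with probability $1-o(1)$ any $2d$ of these characters are independent, and any $k\le d$ sessions are all live for exactly a fraction $c^{-k}$ of the vectors $s$.

Fix public data and active sets with these properties. Also fix the inactive bits, the side information and the learner's coins. The secret remains uniform. Given the secret, the active bits are independent with means
$$y_t=(\Gamma/8)\,\chi_t(X)\,\mathbf 1[\text{the session of }t\text{ is live}].$$
Write $y_S=\prod_{t\in S}y_t$, and let $k(S)$ be the number of sessions that $S$ meets. For $|S|,|S'|\le d$,
$$\mathbb E_{X,s}[y_Sy_{S'}]=\mathbf 1[S=S']\,(\Gamma/8)^{2|S|}c^{-k(S)}.\tag{1}$$

**The branching program.** By buffering the current string's active bits, the learner becomes a branching program that reads the active bits once, in order. A session has at most $\Gamma^{-2}$ active bits, so the width is at most $2^{M}$ with $M=c/\gamma^2+cK\lambda^2/\Gamma^2$. Put $\rho=12\Gamma^2/c$. Then $M\rho\le d$.

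Let $f_{t,v}$ indicate that the program is at vertex $v$ after $t$ bits, and let $p_{t,v}$ be its mean on uniform bits. Define
$$\|f\|_*^2=\sum_S\hat f(S)^2\,\Gamma^{2|S|}c^{-k(S)}.$$
Lemma A.2 and Hölder's inequality give, for each $t$,
$$\sum_v\|f_{t,v}\|_*\le\sum_vp_{t,v}^{1/(1+\rho)}\le2^{M\rho}\le2^d.\tag{2}$$

For a given secret, let $G$ indicate that the program ends at a successful output. The success probability is the multilinear extension $G(y)=\sum_S\hat G(S)y_S$. Note that $G$ depends on the secret.

The terms of degree below $d$ form a sum over final vertices $v$. Each summand is the indicator that $v$ succeeds times the low-degree part of that vertex's function. By Cauchy–Schwarz, (1) and (2), their expected total is at most $2^d\sqrt q$.

Following Forbes and Kelley, group the other terms by the $d$th smallest element $t$ of $S$. Their sum is
$$\sum_t\sum_v\Big(\sum_{|S|=d,\ \max S=t}\hat f_{t,v}(S)\,y_S\Big)\,G_{t,v}(y),$$
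where $G_{t,v}(y)\in[0,1]$ is the success probability when the program is started from $v$ after bit $t$. By (1), the expected absolute value of the inner sum is at most $8^{-d}\|f_{t,v}\|_*$. There are at most $jm$ values of $t$. The overall success probability is thus at most
$$2^d\sqrt q+jm\,4^{-d}+o(1)=o(1).\qquad∎$$

### 6.3 Hiding the Header by Changing the Target

Let $\theta\in[\mu\,\mathrm{plog},1]$. We choose $c$ and $\gamma$ so that:

- expected lengths are at most $L-1$;
- $\beta^2$ times the number of header leak bits in $cK\lambda^2$ sessions is at most $\theta^2$;
- the memory in Proposition 6.1 satisfies
$$c/\gamma^2\ge\min\{L,\theta^2/\mu^4\}/\mathrm{plog}.\tag{3}$$

To do so, let $Y=\min\{L,\theta^2/\mu^4\}/\mathrm{plog}$ with a sufficiently large denominator. If $Y\le\beta^{-2}$, take $c=1$ and $\gamma=Y^{-1/2}$. Otherwise take $\gamma=\beta$ and let $c$ be the largest power of two not exceeding $Y\beta^2$.

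Two products of signs with means in $[-1/2,1/2]$ have total variation distance at most the Euclidean distance between their mean vectors. This follows from Pinsker's inequality. Averaging over the public data gives three facts:

- erasing the header moves the distribution by at most $\theta$;
- replacing $\kappa$ moves it by at most $2\theta$;
- changing $\varphi$ by $\delta$ moves it by at most $\theta|\delta|$.

*Proof of Theorem 2.3(3).* Take $\theta=\eta$ and give the learner strings from $E_{X,s}$. An accurate hypothesis for the automaton is within $1/2$ of $E_{X,s}$. Apply Proposition 6.1 and (3). ∎

For tracking, take $a'=4$ and $J=\lceil2/\Delta\rceil$. Draw a sequence of independent copies of the automaton, with uniform secrets, using the two alphabets alternately. The target chooses between two consecutive copies by its first symbol. Over $J$ steps the weight moves linearly from the older copy to the newer, and then the older is replaced.

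Every such target is in $\mathcal C$. Shifting the weight costs at most $\Delta/2$ per step, and each copy is in use for at most $2J\le\mu^{-4}$ steps. Divide time into *epochs* of $T_0=\lceil8\theta/\Delta\rceil$ steps. Each copy also changes, independently of the others, in one of two ways.

- **Abrupt mode**, with $\theta=\Delta^{1/3}$. Keep $\varphi=0$ and draw a new uniform $\kappa$ in each epoch. The variation rate is at most $\Delta/2+2\theta/T_0\le\Delta$.
- **Gradual mode**, with $\theta=\Delta^{2/5}/\lambda$. Keep $\kappa$ fixed. Draw independent uniform angles at the epoch boundaries, and move $\varphi$ at constant speed along the shorter arcs. The drift rate is at most $\Delta/2+\pi\theta/T_0\le\Delta$.

In both modes $\theta\ge\Delta$, so $T_0=\Theta(\theta/\Delta)$.

**Lemma 6.2.** *In either mode, the joint law of one copy's secret and all its strings is within $o(1)$ of a law in which the header leaks are side information in the sense of Proposition 6.1.*

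*Proof.* Fix the secret, the times at which the copy is used, and the numbers of sessions. We may assume that no string has more than $cK\lambda^2$ sessions. Given the secret and the public data, the body leaks are independent of the header leaks.

*Gradual mode.* We compare the header leaks with uniform bits by a second-moment computation. Let $\varphi'$ be an independent copy of the angle process, and let $N_t$ count the header forms in the string at time $t$. Then
$$1+\chi^2\le\mathbb E\exp\Big(\sum_tN_t\beta^2\cos(\varphi_t-\varphi_t')\Big).$$
Each epoch contributes a term of mean zero and absolute value at most $T_0\theta^2$. The even epochs are mutually independent, and so are the odd ones. There are $O(1/\theta)$ epochs. Cauchy–Schwarz and Hoeffding's lemma give
$$1+\chi^2\le\exp\big(O(T_0^2\theta^3)\big)=\exp\big(O(\theta^5/\Delta^2)\big)=1+o(1).$$

*Abrupt mode.* In each epoch, replace the leaks of header parts 2 and 3 by uniform bits. The leaks of part 1 do not involve the secret, so this suffices. Since $\varphi=0$, each form has just one biased bit, and we consider only these bits.

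Average the two densities over $\kappa$. Their difference has a Fourier coefficient $\pm\beta^{|S|}$ at each set $S$ that meets part 2 or 3 and whose character in $\kappa$ is trivial. Its other coefficients vanish. The sum of $\beta^{2|S|}$ over all sets is at most $\exp(T_0\theta^2)=O(1)$.

Sets with more than $j$ bits in some session contribute at most $O(m)(\beta^2\,\mathrm{plog})^{j+1}$ to the squared norm. For any other set, choose a session in which it meets part 2 or 3. Each of that session's $\lambda^2$ pad inputs enters its own column of the character, multiplied by a sum of between 1 and $j$ header vectors. That sum is nonzero. So the character is trivial with probability at most $2^{-\lambda^2}$ over those inputs.

The expected squared $\mathrm L_2$ distance between the densities is therefore $O(\mu^j)$. Summing the resulting total variation bounds $O(\mu^{j/2})$ over at most $\mu^{-4}$ epochs gives $o(1)$. ∎

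*Proof of Theorems 2.1(3) and 2.2(2).* Consider a tracker with at most $c/\gamma^2$ bits, and fix a time $t$. One copy has weight at least $1/2$. Suppose $\mathrm L_1(D_t,H_t)\le1/10$. Restrict $H_t$ to that copy's start symbol and divide by its weight. This gives a function within $1/5$ of the copy, and hence within $1/5+2\theta\le1/2$ of its erased distribution.

The strings of all other copies are independent of this copy's secret, and can be fixed. By Lemma 6.2 and Proposition 6.1, the supposed event has probability $o(1)$, uniformly in $t$. So the expected error over our random choice of targets is at least $1/11$ at every time.

By the reverse Fatou lemma, some fixed sequence of targets has upper limiting average error at least $1/11>\varepsilon$. Substituting the two values of $\theta$ into (3) gives the stated bounds. ∎

## 7 Conclusions and Future Work

For strings of length $\mu^{-\Omega(1)}$, we have located the fastest change that a tracker with polylogarithmic memory can follow. Up to the factors hidden in $P$, it is $\mu^3$ when abrupt changes are allowed and $\mu^{5/2}$ under gradual drift. Efficient state merging attains both rates, and unlimited computation does not improve them. For bounded variation and for outliers we also obtained matching memory bounds above the threshold.

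Three questions remain. Under gradual drift with very long strings, our bounds leave a gap between $\Delta^{4/5}/\mu^4$ and $\Delta^{2/3}/\mu^4$. We have not optimized the dependence on $n$, $|\Sigma|$ or $\varepsilon$. Finally, the learner of Section 5 searches an exponentially large class, and it would be useful to know for which automata its sketches can be decoded efficiently.

## A Technical Results

### A.1 Estimating Emission Probabilities

This is the usual likelihood argument for a finite class.

**Lemma A.1.** *Consider a PDFA with a known graph on at most $n+1$ states and expected lengths at most $L$. Relative frequencies from $P$ i.i.d. strings give $\mathrm L_1$ error at most $\varepsilon/2$ with probability $1-\varepsilon/4$.*

*Proof.* With probability $1-\varepsilon/8$, a sample of $k$ strings has total length at most $\ell=O(kL\log(k/\varepsilon))$. The estimate then lies in a fixed family of at most $(\ell+1)^{(n+1)(|\Sigma|+1)}$ automata, one for each table of counts. We let unvisited states stop. Every visited state has an observed path to stopping, so the estimate is a distribution. It maximizes the likelihood.

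Let $D$ be the target and $H$ a fixed automaton with error above $\varepsilon/2$. By Markov's inequality, $H$ has likelihood at least that of $D$ with probability at most
$$\Big(\sum_x\sqrt{D(x)H(x)}\Big)^k\le e^{-k\varepsilon^2/32}.$$
A union bound over the family finishes the proof for some $k\le P$. ∎

### A.2 Hypercontractivity with Decoys

We use the Bonami–Beckner inequality $\|T_\Gamma f\|_2\le\|f\|_{1+\Gamma^2}$, where $T_\Gamma$ multiplies $\hat f(S)$ by $\Gamma^{|S|}$ (O'Donnell, 2014).

**Lemma A.2.** *Partition the coordinates of a Boolean cube into groups of size at most $\Gamma^{-2}$, and let $k(S)$ count the groups that $S$ meets. If $c\ge1$, $\Gamma\le1$ and $\rho=12\Gamma^2/c\le1$, then every $f\ge0$ satisfies*
$$\sum_S\hat f(S)^2\,\Gamma^{2|S|}c^{-k(S)}\le\|f\|_{1+\rho}^2 .$$

*Proof.* The left side is $\|Qf\|_2^2$, where $Q$ is the tensor product over groups of the Markov operators $(1-c^{-1/2})\mathbb E+c^{-1/2}T_\Gamma$. Bounds from $L^{1+\rho}$ to $L^2$ tensorize by Minkowski's inequality, so it suffices to treat one group.

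Normalize $\mathbb Ef=1$, and put $\alpha=\Gamma^2$ and $I=\mathbb E f\ln f$. The group size gives $f^\alpha\le2$. For $0\le t\le2^{1/\alpha}$,
$$t^{1+\alpha}-1-(1+\alpha)(t-1)\le4\alpha\,(t\ln t-t+1).$$
Indeed, both sides and their first derivatives vanish at 1, and the second derivatives satisfy $\alpha(1+\alpha)t^{\alpha-1}\le4\alpha/t$.

Hence $\mathbb Ef^{1+\alpha}\le1+4\alpha I$. Since also $1\le\mathbb Ef^{1+\alpha}\le2$,
$$\|T_\Gamma f\|_2^2\le(\mathbb Ef^{1+\alpha})^2\le1+12\alpha I .$$
Jensen's inequality under the density $f$ gives $\mathbb Ef^{1+\rho}\ge e^{\rho I}$. Therefore
$$\|Qf\|_2^2=1+\frac{\|T_\Gamma f\|_2^2-1}{c}\le1+\rho I\le\mathbb Ef^{1+\rho}\le\|f\|_{1+\rho}^2.\qquad∎$$

### A.3 Independence of the Active Bits

**Lemma A.3.** *Fix sessions with at most $m$ blocks in total, and at most $j$ active bits in each block. With probability $1-o(1)$ over the inputs, no nonempty product of at most $2d$ characters $\chi_t$ is trivial, and the selector words of any $d$ sessions are linearly independent.*

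*Proof.* Each session has at most $2\lambda$ selector words. A union bound over sets of at most $2\lambda d$ words bounds the failure probability of the second claim by $(2\lambda m+1)^{2\lambda d}2^{-\Lambda}=o(1)$.

For the first claim, fix a nonempty set $S$ of at most $2d$ active bits. For a step $\tau$ that reads an index $i_\tau$, let $U_\tau$ be the sum of the vectors of the bits of $S$ at later steps of the same session. Put $U_\tau=0$ beyond the session's end. The product of the characters is trivial exactly when
$$\sum_{\tau:\,i_\tau=i}U_\tau=0\qquad\text{for every }i\in[\Lambda].\tag{4}$$

Any $2r$ consecutive steps of a session contain at most $2j$ active bits, and their vectors are linearly independent. Suppose $S$ has a bit at step $t$. Then $U$ is nonzero throughout $[t-r,t-1]$ or throughout $[t,t+r-1]$. Otherwise the bits between two zeros would form a nonempty dependent set.

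Each step is counted in this way by at most $2j$ bits. So we can select $k=r|S|/(2j)$ steps with $U_\tau\ne0$, and $k\le\Lambda/32$.

Fix the indices at all other steps. Let $I$ be the set of values $i$ for which those steps leave a nonzero sum in (4). For (4) to hold we need $|I|\le k$, and each selected index must lie in $I$ or equal another selected index. Thus at least $k/2$ selected indices must lie in $I$ or repeat an earlier one. Each does so with conditional probability at most $2k/\Lambda\le1/16$.

Hence (4) has probability at most $2^k16^{-k/2}=2^{-k}\le(jm)^{-2|S|}$. There are at most $(jm)^{|S|}$ sets of each size, and the sum over sizes is $o(1)$. ∎
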